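# A Short Proof of Asymptotic Normality for Semiparametric Forecast Quantiles

Claude

*Autonomous unpublished manuscript*

**ABSTRACT** Wu (2012) builds forecast quantiles by adding a kernel estimate of a conditional quantile of the fitted errors to a parametric point forecast. His main theorem gives consistency and asymptotic normality of these quantiles and of the estimated error distribution. It assumes stationary, absolutely regular data with mixing coefficients $O(j^{-2-\gamma})$, standard smoothness, density and bandwidth conditions, and a root-$T$ consistent parameter estimate. This paper gives a short, self-contained proof that uses no empirical process theory, blocking or higher-moment inequalities. The proof also removes Wu's condition linking the bandwidth to the mixing rate. Two conditions implicit in the original are made explicit: boundedness of $|u|K(u)$ for the kernel $K$, and joint continuity of the conditional error density. Examples show that the theorem is false without either one.

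**KEY WORDS** interval forecasting; conditional quantiles; absolute regularity; adjusted Nadaraya–Watson estimator

## INTRODUCTION

Suppose that a model supplies a point forecast of $Y_{t+h}$ from predictors $X_t$, and that an interval is wanted as well. Wu (2012) proposed estimating the conditional distribution function (CDF) of the model's error with the adjusted Nadaraya–Watson (ANW) estimator of Hall et al. (1999), and shifting its quantiles by the point forecast. His Theorem 1 says that the resulting quantiles are consistent and asymptotically normal even if the model is wrong. Estimation of the model's parameters leaves no trace in the limit.

The only proof of this theorem that I know is the original one, which extends the analysis of Cai (2002) from observed responses to fitted errors. It controls parameter estimation through bracketing entropy and the invariance principle of Doukhan et al. (1995). It expands the weights with results of Hall and Presnell (1999) and Hansen (2008). Normality comes from large and small blocks and a moment inequality of Shao and Yu (1996), at the price of an extra bandwidth condition. The quantiles need a further lemma on local increments, and several steps are referred to Cai (2002). The same bandwidth condition appears in the more recent consistency theorem of Lee et al. (2024), for residuals of a pre-trained predictor.

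The proof given here rests on two observations. First, near the point of interest, fitting the model moves every error by much less than the nonparametric standard error. The ANW estimator is monotone, so it lies, up to a negligible term, between two slight shifts of the estimator computed from the true errors. A single limit theorem at a moving, nonrandom argument therefore handles both parameter estimation and quantiles. Second, that limit theorem needs nothing beyond the covariance bound that already controls the variance, because the characteristic function telescopes into covariances of the same kind. Only textbook facts are used without proof.

The individual devices have precedents. Comparing a characteristic function with that of independent summands is the dependent Lindeberg method of Bardet et al. (2008, Lemma 3). The further telescoping follows Rio (1995) and Coulon-Prieur and Doukhan (2000). El Machkouri (2011) used a longer Lindeberg argument to free the bandwidth from the mixing rate in density estimation. The covariance bound is in the spirit of Viennet (1997). The weights are treated by the empirical likelihood duality of Owen (1990), with the multiplier bounded as in Newey and Smith (2004). Monotone bounds for residual distribution functions (see Koul, 2002) and the inversion argument for quantiles are classical. The contribution here is to combine these so that the machinery listed above is not needed.

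The next section defines the estimators. The third section states the assumptions and the theorem, including two conditions that the original leaves implicit. The fourth section concludes. The Appendix contains the proof, followed by examples showing that those two conditions cannot be dropped. Wu's separate results on minimum-length intervals and independence testing are not considered.

## SEMIPARAMETRIC FORECAST QUANTILES

Let $\{Y_{t+h},X_t\}$ take values in $\mathbb R\times\mathbb R^d$, and let $g(X_t,\beta)$ be a known, measurable point forecast function. The estimate $\hat\beta$, computed from observations $t=1,\dots,T$, has probability limit $\beta_0$. The true and fitted errors are

$$\varepsilon_{t+h}=Y_{t+h}-g(X_t,\beta_0),\qquad \hat\varepsilon_{t+h}=Y_{t+h}-g(X_t,\hat\beta).$$

Write $F(\varepsilon|z)=P(\varepsilon_{t+h}\le\varepsilon\mid X_t=z)$. Fix a point $x\in\mathbb R^d$, and let $\varepsilon_\alpha(x)$ be the $\alpha$th quantile of $F(\cdot|x)$. The $\alpha$th quantile of $Y_{t+h}$ given $X_t=x$ is then $y_\alpha(x)=g(x,\beta_0)+\varepsilon_\alpha(x)$.

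### Estimation

For a kernel $K$ and bandwidth $b$, put $U_t=(X_t-x)/b$ and $K_t=K(U_t)$. The ANW estimator is

$$\hat F(\varepsilon|x)=\sum_t W_t\,1(\hat\varepsilon_{t+h}\le\varepsilon),\qquad W_t=\frac{w_tK_t}{\sum_s w_sK_s},\tag{1}$$

where the $w_t>0$ maximize $\sum_t\log w_t$ subject to

$$\sum_t w_t=1,\qquad \sum_t w_tU_tK_t=0.\tag{2}$$

The forecast quantile is

$$\hat y_\alpha(x)=g(x,\hat\beta)+\hat\varepsilon_\alpha(x),\qquad \hat\varepsilon_\alpha(x)=\inf\{\varepsilon:\hat F(\varepsilon|x)\ge\alpha\}.\tag{3}$$

The proof shows that these quantities are well defined with probability tending to one. On the remaining event they may be given any value.

## THEORETICAL PROPERTIES

The absolute regularity coefficient $\theta_j$ is half the total variation norm of the difference between two laws: the joint law of the process up to time $0$ and from time $j$ onward, and the product of the two marginal laws.

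**Assumptions 1.** (Data and point forecast)

1. $\{Y_{t+h},X_t\}$ is strictly stationary, with $\theta_j=O(j^{-(2+\gamma)})$ for some $\gamma>0$.
2. $F(\varepsilon|z)$ is twice continuously differentiable in $z$. It has a density $f(\varepsilon|z)$, continuous in $(\varepsilon,z)$, with $0<f\le\bar f<\infty$. The density $f_X$ of $X_t$ is bounded and continuously differentiable, and $f_X(x)>0$. The densities of $(X_s,X_t)$, $s\ne t$, have a common bound.
3. For some $r>0$ and $L<\infty$, $|g(z,\beta)-g(z,\beta_0)|\le L|\beta-\beta_0|$ whenever $|z-x|\le r$ and $|\beta-\beta_0|\le r$.
4. $\hat\beta-\beta_0=O_p(T^{-1/2})$.

**Remarks 1.**

(a) Assumption 1.3 follows from Wu's requirement that $g$ be continuously differentiable in its arguments. His other conditions on $g$ are not needed, nor is a second derivative of $F$ in $\varepsilon$.

(b) Assumption 1.2 spells out how his corresponding assumption is read. His variance formulas divide by $f_X(x)$, and his covariance estimate uses one bound for all the joint densities. Continuity of $f=\partial F/\partial\varepsilon$ is understood jointly in $(\varepsilon,z)$. Example 2 in the Appendix shows that smoothness in each variable separately would not give the quantile limit.

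**Assumptions 2.** (Kernel and bandwidth)

1. $K$ is a symmetric density on $\mathbb R^d$. The quantities $\mu_2=\int uu'K(u)\,du$, $\mu_{02}=\int K^2(u)\,du$, $\mu_{22}=\int uu'K^2(u)\,du$ and $M=\sup_u|u|K(u)$ are finite.
2. As $T\to\infty$, $b\to0$, $Tb^d\to\infty$ and $Tb^{d+4}=O(1)$.

**Remarks 2.**

(a) Wu does not list $M<\infty$. His proof asserts it as a consequence of the other kernel conditions, just after his equation (33), and relies on it. It is not a consequence, and Example 1 shows that the theorem fails without it. It holds for the Gaussian kernel and for every bounded kernel with compact support.

(b) For asymptotic normality Wu also imposes his Assumption 2.3, $Tb^{d(1+2/\gamma)}\to\infty$. At the optimal bandwidth $b\asymp T^{-1/(d+4)}$ this requires $\gamma>d/2$. It is not imposed here.

**Theorem 1.** (Wu's Theorem 1, without his Assumption 2.3) *Under Assumptions 1 and 2, for every $\varepsilon\in\mathbb R$ and $\alpha\in(0,1)$:*

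*(a)*
$$\hat F(\varepsilon|x)-F(\varepsilon|x)-B_1(\varepsilon|x)=O_p\big(1/\sqrt{Tb^d}\big),\tag{4}$$
$$\hat y_\alpha(x)-y_\alpha(x)=o_p(1);\tag{5}$$

*(b)*
$$\sqrt{Tb^d}\,\big\{\hat F(\varepsilon|x)-F(\varepsilon|x)-B_1(\varepsilon|x)\big\}\xrightarrow{d}N\big(0,V_1(\varepsilon|x)\big),\tag{6}$$
$$\sqrt{Tb^d}\,\big\{\hat y_\alpha(x)-y_\alpha(x)+B_2(\alpha,x)\big\}\xrightarrow{d}N\big(0,V_2(\alpha,x)\big),\tag{7}$$

*where*

$$B_1(\varepsilon|x)=\frac{b^2}{2}\operatorname{trace}\big(\nabla_x^2F(\varepsilon|x)\,\mu_2\big),\qquad B_2(\alpha,x)=\frac{B_1(\varepsilon_\alpha(x)|x)}{f(\varepsilon_\alpha(x)|x)},$$

$$V_1(\varepsilon|x)=\frac{F(\varepsilon|x)\{1-F(\varepsilon|x)\}\mu_{02}}{f_X(x)},\qquad V_2(\alpha,x)=\frac{\alpha(1-\alpha)\mu_{02}}{f^2(\varepsilon_\alpha(x)|x)f_X(x)}.$$

**Remarks 3.**

(a) The original statement carries an additional $o_p(b^2)$ inside (4), (6) and (7). The two forms are equivalent because $\sqrt{Tb^d}\,b^2=O(1)$.

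(b) The treatment of fitted errors below also repairs a step. The argument for Wu's equation (31) claims that, with probability tending to one, $1(\hat\varepsilon_{t+h}\le\varepsilon)=1(\varepsilon_{t+h}\le\varepsilon)$ for all $t\le T$. This fails when $\hat\beta$ is the mean of independent normal observations and $g(z,\beta)=\beta$. In that case, with probability tending to one, $|\hat\beta-\beta_0|>T^{-3/4}$ and there are errors within $T^{-3/4}$ of $\varepsilon$ on both sides. The proof below allows indicators to change.

## CONCLUSION

Under Assumptions 1 and 2, the pointwise limit theory of semiparametric forecast quantiles follows from one covariance bound and three properties of the ANW weights. The weights are close to ordinary kernel weights, which gives the variance. They annihilate linear terms, which gives the bias. They are nonnegative, which removes the effect of parameter estimation and permits inversion. No relation between the bandwidth and the mixing rate is required.

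## APPENDIX

Write $n=Tb^d$, $Z_t=U_tK_t$ and $p_t=Tw_t$. Then $n\to\infty$, $b^2=O(n^{-1/2})$ and $|Z_t|\le M$. The letter $C$ denotes constants that do not depend on $T$ or on time indices, and $\Phi$ is the standard normal CDF. Expectations are computed by the change of variables

$$E\,n^{-1}\sum_t\psi(U_t)=b^{-d}E\psi(U_1)=\int\psi(u)f_X(x+bu)\,du.\tag{8}$$

### Proof of Theorem 1

Three lemmas are used. Their proofs follow that of the theorem.

**Lemma 1.** (Kernel sums) *Let $\xi_t=\xi^{(T)}(\varepsilon_{t+h},X_t)$ be real, with $|\xi_t|\le\psi(U_t)$ for a fixed $\psi\in L^1\cap L^2$. Put $S_T=n^{-1/2}\sum_t\xi_t$. Under Assumptions 1 and 2.2:*

*(a) $\operatorname{var}(S_T)=O(1)$.*

*(b) If $E\xi_t=0$ and $b^{-d}E\xi_t^2\to\sigma^2$, then $S_T\xrightarrow{d}N(0,\sigma^2)$.*

*(c) For every $\psi_0\in L^1$, $n^{-1}\sum_t\psi_0(U_t)\xrightarrow{p}f_X(x)\int\psi_0$.*

**Lemma 2.** (Weights) *Under Assumptions 1 and 2, with probability tending to one the weights exist, are unique, and satisfy $p_t=1/(1+\lambda'Z_t)$, where $\lambda=O_p(n^{-1/4})$.*

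In particular $\max_t|p_t-1|=o_p(1)$. Lemma 1(c) then gives

$$n^{-1}\sum_tp_tK_t\xrightarrow{p}f_X(x),\qquad W_t=\{1+o_p(1)\}\frac{K_t}{nf_X(x)}\ \text{ uniformly in }t.\tag{9}$$

**Lemma 3.** (Bias) *Under Assumptions 1 and 2, if $\varphi$ is bounded, measurable, and twice continuously differentiable near $x$, then*

$$\sum_tW_t\varphi(X_t)=\varphi(x)+\frac{b^2}{2}\operatorname{trace}\big(\nabla^2\varphi(x)\mu_2\big)+o_p(b^2).$$

Taking $\varphi(z)=1(|z-x|>c)$ shows that, for every $c>0$,

$$R_T(c)\equiv\sum_tW_t\,1(|X_t-x|>c)=o_p(n^{-1/2}).\tag{10}$$

*Step 1: true errors.* Let $\tilde F(\cdot)=\sum_tW_t1(\varepsilon_{t+h}\le\cdot)$. Fix $\varepsilon$. I show that, for every nonrandom sequence $\delta=O(n^{-1/2})$,

$$\sqrt n\,\big\{\tilde F(\varepsilon+\delta)-F(\varepsilon|x)-B_1(\varepsilon|x)-f(\varepsilon|x)\delta\big\}\xrightarrow{d}N\big(0,V_1(\varepsilon|x)\big).\tag{11}$$

Put $e_t=1(\varepsilon_{t+h}\le\varepsilon+\delta)-F(\varepsilon+\delta|X_t)$, so that $|e_t|\le1$ and $E(e_t|X_t)=0$. Then

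$$\tilde F(\varepsilon+\delta)=\sum_tW_tF(\varepsilon|X_t)+\delta D_T+\sum_tW_te_t,\qquad D_T=\sum_tW_t\int_0^1f(\varepsilon+s\delta|X_t)\,ds.\tag{12}$$

By Lemma 3 the first sum is $F(\varepsilon|x)+B_1(\varepsilon|x)+o_p(n^{-1/2})$. Since $f$ is bounded and continuous, (10) gives $D_T\xrightarrow{p}f(\varepsilon|x)$.

For the last sum, use the identity $p_t=1-\lambda'Z_t+(\lambda'Z_t)^2-p_t(\lambda'Z_t)^3$ to write

$$\begin{aligned}\frac1{\sqrt n}\sum_t(p_t-1)K_te_t={}&-\lambda'\Big(\frac1{\sqrt n}\sum_tZ_tK_te_t\Big)+\lambda'\Big(\frac1{\sqrt n}\sum_tZ_tZ_t'K_te_t\Big)\lambda\\&-\frac1{\sqrt n}\sum_tp_t(\lambda'Z_t)^3K_te_t.\end{aligned}$$

The entries of the two bracketed sums have mean zero, and are $O_p(1)$ by Lemma 1(a) with $\psi$ a multiple of $K$. The third term is at most $(\max_tp_t)M^3|\lambda|^3n^{-1/2}\sum_tK_t=O_p(n^{-1/4})$ in absolute value. The whole expression is therefore $o_p(1)$.

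Next, $|F(\varepsilon+\delta|z)-F(\varepsilon|z)|\le\bar f|\delta|$, so (8) and dominated convergence give

$$b^{-d}E(K_te_t)^2\to F(\varepsilon|x)\{1-F(\varepsilon|x)\}\mu_{02}f_X(x).$$

Lemma 1(b) with $\xi_t=K_te_t$, together with the first part of (9), now yields $\sqrt n\sum_tW_te_t\xrightarrow{d}N(0,V_1(\varepsilon|x))$. This proves (11).

*Step 2: fitted errors.* Let $\eta=(Tn)^{-1/4}$, so that $\sqrt T\eta\to\infty$ and $\sqrt n\,\eta\to0$. By Assumptions 1.3 and 1.4, with probability tending to one, $|\hat\varepsilon_{t+h}-\varepsilon_{t+h}|\le\eta$ for all $t$ with $|X_t-x|\le r$. Because $W_t\ge0$, on that event

$$\tilde F(\varepsilon+\delta-\eta)-R_T(r)\ \le\ \hat F(\varepsilon+\delta|x)\ \le\ \tilde F(\varepsilon+\delta+\eta)+R_T(r).$$

Center and scale all three quantities as in (11). By (10), and by (11) applied to $\delta\pm\eta$, the outer two both converge to $N(0,V_1(\varepsilon|x))$. The distribution function of the middle one lies between theirs, up to $o(1)$. Hence, for every nonrandom $\delta=O(n^{-1/2})$,

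$$N_T\equiv\sqrt n\,\big\{\hat F(\varepsilon+\delta|x)-F(\varepsilon|x)-B_1(\varepsilon|x)-f(\varepsilon|x)\delta\big\}\xrightarrow{d}N\big(0,V_1(\varepsilon|x)\big).\tag{13}$$

The choice $\delta=0$ gives (6), and hence (4).

*Step 3: quantiles.* Fix $v\in\mathbb R$. In (13) take $\varepsilon=\varepsilon_\alpha(x)$ and $\delta=v/\sqrt n-B_2(\alpha,x)$. Then $F(\varepsilon|x)=\alpha$ and $B_1(\varepsilon|x)+f(\varepsilon|x)\delta=f(\varepsilon|x)v/\sqrt n$. Since $\hat F(\cdot|x)$ is a distribution function, the following statements are equivalent:

$$\sqrt n\,\{\hat\varepsilon_\alpha(x)-\varepsilon_\alpha(x)+B_2(\alpha,x)\}\le v\iff\hat F(\varepsilon+\delta|x)\ge\alpha\iff N_T\ge-f(\varepsilon|x)v.$$

Their probability tends to $\Phi\big(v/\sqrt{V_2(\alpha,x)}\big)$. Finally, $g(x,\hat\beta)-g(x,\beta_0)=O_p(T^{-1/2})=o_p(n^{-1/2})$. This gives (7), and hence (5). □

### Proof of Lemma 1

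Let $s<t$. Let $A_1$ be a complex function of observations $1,\dots,s$ and $A_2$ a complex function of observation $t$, with $|A_1|\le\psi(U_s)$ and $|A_2|\le\psi(U_t)$. Write $\operatorname{cov}(A_1,A_2)=EA_1A_2-EA_1EA_2$. This equals $\int A_1A_2\,d\nu$, where $\nu$ is the joint law of the two groups of observations minus the product of their laws.

The measure $|\nu|$ has mass at most $2\theta_{t-s}$ and is at most the sum of those two laws. Its $(X_s,X_t)$-marginal therefore has a density $q$ with $q\le C$ and $\iint q\le2\theta_{t-s}$. In particular $\iint q^2\le C\theta_{t-s}$. Bounding $q$ by $C$, or alternatively applying the Cauchy–Schwarz inequality, gives

$$|\operatorname{cov}(A_1,A_2)|\le\iint\psi\Big(\frac{y-x}b\Big)\psi\Big(\frac{z-x}b\Big)q(y,z)\,dy\,dz\le Cb^d\min\big(b^d,\theta_{t-s}^{1/2}\big).\tag{14}$$

Summed over $1\le s<t\le T$, these bounds total at most $Cn\Delta_T$, where

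$$\Delta_T=\sum_{j\ge1}\min\big(b^d,\theta_j^{1/2}\big)\to0$$

by dominated convergence, since $\sum_j\theta_j^{1/2}<\infty$.

(a) By (8) and (14), $\operatorname{var}(S_T)\le C\int\psi^2+C\Delta_T$.

(b) Fix $\tau\in\mathbb R$ and put

$$\zeta_t=\exp(i\tau\xi_t/\sqrt n)-1,\qquad \Pi_t=\prod_{s=1}^t(1+\zeta_s),\qquad \Pi_0=1,\qquad m=1+E\zeta_1.$$

Then $|\Pi_t|=1$, $|m|\le1$ and $|\zeta_t|\le|\tau|\psi(U_t)/\sqrt n$. Since $\Pi_{t-1}=1+\sum_{s<t}\Pi_{s-1}\zeta_s$,

$$E\Pi_t-mE\Pi_{t-1}=\operatorname{cov}(\Pi_{t-1},\zeta_t)=\sum_{s<t}\operatorname{cov}(\Pi_{s-1}\zeta_s,\zeta_t).$$

Each covariance on the right obeys (14) with an extra factor $\tau^2/n$. Multiplying by $m^{T-t}$ and summing over $t$ gives

$$\big|E\exp(i\tau S_T)-m^T\big|\le C\tau^2\Delta_T\to0.$$

For real $a$ we have $|\exp(ia)-1-ia+a^2/2|\le\min(a^2,|a|^3)$. With $E\xi_1=0$ and (8), this gives

$$\Big|T(m-1)+\frac{\tau^2}2b^{-d}E\xi_1^2\Big|\le C\tau^2\int\psi^2\min\big(1,|\tau|\psi/\sqrt n\big)\to0.$$

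Thus $m^T\to\exp(-\tau^2\sigma^2/2)$, and Lévy's continuity theorem applies.

(c) If $\psi_0\in L^1\cap L^2$, the mean converges to $f_X(x)\int\psi_0$ by (8), and the variance is $O(1/n)$ by (a). The general case follows by approximation in $L^1$, because (8) gives $E|n^{-1}\sum_t\psi_0(U_t)|\le C\int|\psi_0|$. □

### Proof of Lemma 2

Put $\bar Z=n^{-1}\sum_tZ_t$ and $Q=n^{-1}\sum_tZ_tZ_t'$. Since $f_X$ is bounded and differentiable at $x$, $|f_X(x+bu)-f_X(x)|\le Cb|u|$ for all $u$. As $\int uK(u)\,du=0$, (8) gives $E\bar Z=O(b)$. Lemma 1(a) then gives $\bar Z=O_p(b+n^{-1/2})=O_p(n^{-1/4})$. By Lemma 1(c), $Q\xrightarrow{p}f_X(x)\mu_{22}$. This limit is positive definite because $K>0$ on a set of positive measure.

Let $\lambda$ maximize $\ell(\lambda)=n^{-1}\sum_t\log(1+\lambda'Z_t)$ over the ball $|\lambda|\le1/(2M)$. Since $\log(1+a)\le a-a^2/3$ for $|a|\le1/2$,

$$0=\ell(0)\le\ell(\lambda)\le\lambda'\bar Z-\tfrac13\lambda'Q\lambda.$$

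Hence $\lambda=O_p(n^{-1/4})$. With probability tending to one, $\lambda$ is interior and $\nabla\ell(\lambda)=0$. The positive numbers $\pi_t=1/(1+\lambda'Z_t)$ then satisfy $\sum_t\pi_tZ_t=0$, and so $\sum_t\pi_t=\sum_t\pi_t(1+\lambda'Z_t)=T$. Thus $(\pi_t/T)$ satisfies (2). For any positive $(w_t)$ satisfying (2),

$$\sum_t\log(Tw_t/\pi_t)\le\sum_t\{Tw_t(1+\lambda'Z_t)-1\}=0,$$

with equality only if $Tw_t=\pi_t$ for all $t$. The maximizer is therefore unique, and $p_t=\pi_t$. □

### Proof of Lemma 3

Write

$$\varphi(z)=\varphi(x)+\nabla\varphi(x)'(z-x)+\tfrac12(z-x)'\nabla^2\varphi(x)(z-x)+|z-x|^2\rho(z),$$

with $\rho(x)=0$. Then $\rho(z)\to0$ as $z\to x$, and $\rho$ is bounded on $\mathbb R^d$ because $\varphi$ is. Set $z=X_t=x+bU_t$ and average with the weights $W_t$.

The linear term vanishes by (2). The quadratic term gives the stated trace, because $\sum_tW_tU_tU_t'\xrightarrow{p}\mu_2$ by (9) and Lemma 1(c). By (9), the remainder is at most $O_p(b^2)$ times $n^{-1}\sum_tK_t|U_t|^2|\rho(X_t)|$. This nonnegative variable has mean

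$$\int|u|^2K(u)\,|\rho(x+bu)|\,f_X(x+bu)\,du,$$

which tends to zero by dominated convergence. □

### Two counterexamples

These examples support Remarks 1(b) and 2(a) and play no part in the proof. In both, the observations are i.i.d., $d=1$, $x=0$, $X_t\sim N(1,1)$, $g(z,\beta)=\beta$ and $\hat\beta=\beta_0$. The bandwidth is $b=T^{-1/5}=n^{-1/4}$, so Wu's Assumption 2.3 holds with $\gamma=1$.

**Example 1.** (Unbounded $|u|K(u)$) Let $\varepsilon_{t+h}\sim N(0,1)$ be independent of $X_t$. Let $K(u)$ be proportional to $(|u|-1)^{-2/5}1(1<|u|<2)$. All of Wu's listed kernel conditions hold, and $K_t\le|Z_t|\le2K_t$.

By (8), Lemma 1 and $f_X'(0)>0$, each of $n^{-3/4}\sum Z_t$, $n^{-1}\sum Z_t^2$ and $n^{-1}\sum K_t$ has a positive limit in probability. With probability tending to one the $Z_t$ take both signs. The weights then exist, and the Lagrange conditions give $p_t=1/(1+\lambda Z_t)>0$. By (2), $\sum Z_t=\lambda\sum p_tZ_t^2$, so $\lambda>0$ with probability tending to one.

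Let $*$ index the smallest $Z_t$. Then $p_*=\max_tp_t$ and $\lambda<1/|Z_*|$, so $p_*\ge|Z_*|\sum Z_t/\sum Z_t^2$. Also

$$\sum p_tK_t\le\sum p_t|Z_t|=2\sum_{Z_t>0}p_tZ_t\le4\sum K_t.$$

Therefore

$$W_*\ge\frac{Z_*^2\sum Z_t}{8\sum Z_t^2\sum K_t}.$$

Since $TP(Z_t<-y)\asymp ny^{-5/2}$ for large $y$, independence gives $1/|Z_*|=O_p(n^{-2/5})$. Hence $1/W_*=O_p(n^{9/20})$, and $\sqrt nW_*\to\infty$ in probability.

Given the predictors, $\hat F(0|0)-\tfrac12=\tfrac12\sum\pm W_t$ with independent fair signs. Its absolute value is at least $W_*/2$ with probability at least $1/2$. As $B_1=0$, (4) and (6) fail.

**Example 2.** (Separate smoothness only) Let $K$ be Gaussian. Take a smooth, nonzero $\chi\ge0$ supported in $[1,2]$, with $|\chi'|\le1/2$. Define

$$F(\varepsilon|z)=\Phi\big(\varepsilon+z^2\chi(\varepsilon/z^2)\big)\quad(z\neq0),\qquad F(\varepsilon|0)=\Phi(\varepsilon).$$

This function is smooth in each variable separately and has a positive, bounded density. Since $F(0|z)=1/2$ for all $z$, we have $\varepsilon_{1/2}(0)=0$ and $B_2(1/2,0)=0$.

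Step 1 used joint continuity only to find the limit of $D_T$. Take $\varepsilon=0$ and $\delta=n^{-1/2}=b^2$ in (12). Uniformly in $u\ne0$,

$$\delta^{-1}\{F(\delta|bu)-F(0|bu)\}\to\Phi'(0)\{1+u^2\chi(u^{-2})\}.$$

By (9) and Lemma 1(c), $D_T\xrightarrow{p}(1+\kappa)f(0|0)$, where $\kappa=\int u^2\chi(u^{-2})K(u)\,du>0$. Consequently

$$P\big(\sqrt n\{\hat y_{1/2}(0)-y_{1/2}(0)\}\le1\big)=P\big(\tilde F(\delta)\ge\tfrac12\big)+o(1)\to\Phi\Big(\frac{1+\kappa}{\sqrt{V_2(1/2,0)}}\Big),$$

so (7) fails.
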